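\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Remark}{Remark}[section]

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}

\begin{document}

\begin{frontmatter}
\title{A local-to-global principle for conjugate discrete-time algebraic Riccati equations with bounded input dimension and eigenvalue multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Hermitian solutions of the conjugate discrete-time algebraic Riccati equation without assuming definiteness, stabilizability or controllability. The solutions correspond to those Lagrangian invariant subspaces of an antilinear pencil which are graphs, and there may be exponentially many subspaces to examine. Suppose that there are at most $m$ inputs and that the finite nonzero eigenvalues associated with the pencil have multiplicity at most $\ell$. We prove that there is a radius $r(m,\ell)$, independent of the order $n$, with the following property: if the equation is solvable, every candidate subspace that is not a graph can be improved by a change at no more than $r$ classes of eigenvalues. Changes of this size also connect any two solutions, and they lead to a solution with the fewest unstable closed-loop eigenvalues. If, in addition, the eigenvalues are given and have the least possible geometric multiplicities, solvability can be decided in $C(m,\ell)\,n^{O(1)}$ exact operations. The constants are not effective. An example shows that $r$ must grow with $m$, and that solvability is NP-hard when $m$ is unrestricted.
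\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is the solvability of the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{subequations}\label{cdare}
\begin{align}
X=A^H\overline{X}A-A^H\overline{X}B(R+B^H\overline{X}B)^{-1}B^H\overline{X}A+H, \label{cdare-a}
\end{align}
which, with $G:=BR^{-1}B^H$, takes the compact form
\begin{align}
X=A^H\overline{X}(I+G\overline{X})^{-1}A+H. \label{cdare-b}
\end{align}
\end{subequations}
The data are $A\in\CC^{n\times n}$, $B\in\CC^{n\times m}$ and Hermitian matrices $H$ and $R$ with $\det R\neq0$. A \emph{solution} is a Hermitian matrix $X$ that satisfies \eqref{cdare} and for which $R_X:=R+B^H\overline{X}B$, or equivalently $I+G\overline{X}$, is nonsingular. As in \cite{FC}, we put $T_X:=(I+G\overline{X})^{-1}A$ and $\widehat{T}_X:=\overline{T_X}T_X$. An eigenvalue is called \emph{unstable} if its modulus exceeds one, and $\iota(X)$ is the number of unstable eigenvalues of $\widehat{T}_X$, counted with multiplicity.

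Equation \eqref{cdare} comes from linear quadratic control of the antilinear system $x_{k+1}=A\overline{x_k}+B\overline{u_k}$ with $m$ inputs \cite{WZ}, and $\widehat{T}_X$ governs the stability of the closed loop. Fan and Chiang \cite{FC} proved that a maximal solution exists and satisfies $\iota(X)=0$, provided that some $\widehat{T}_X$ is stable and that the associated Riccati inequality has a solution with $R_X>0$. This solution is related to that of a standard equation in \cite{CF}, and further extremal solutions with $R_X>0$ or $R_X<0$ are constructed in \cite{C}. These results rest on monotone iterations. When $R_X$ is indefinite, as in zero-sum games, the Riccati operator need not preserve order, and the arguments do not apply.

The theory of the standard equation has the same boundary. Solutions correspond to Lagrangian invariant subspaces that are graphs. For controllable definite problems the graph condition is automatic, and the solutions form a lattice \cite{W,LR}. In general, the existence of a Lagrangian invariant subspace can be read off one eigenvalue at a time \cite{FMX}, but the graph condition couples all eigenvalues. For a standard complex equation whose symplectic matrix is diagonalizable and has no unimodular eigenvalue, this is harmless, because every Lagrangian subspace is transversal to a coordinate Lagrangian subspace; see \cite{MP}. That argument does not cover Jordan blocks. For the CDARE it fails even with simple eigenvalues, since conjugate eigenvalues have to be moved together.

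We show that the number of inputs limits this coupling. Suppose that $\rank G\le m$ and that the finite nonzero eigenvalues associated with \eqref{cdare} have algebraic multiplicity at most $\ell$. Then there is a radius $r(m,\ell)$, which does not depend on $n$, such that a subspace that cannot be brought closer to a graph by changing it at $r$ classes of eigenvalues cannot be brought closer at all. A single locally optimal subspace therefore decides solvability. The same principle gives substitutes for two features of the definite theory. A solution that is locally most stable is globally most stable, and any two solutions are joined by a chain of solutions whose consecutive differences have bounded rank. No condition is placed on the inertia of $R$, $H$ or $R_X$. The matrix $A$ may be singular, and uncontrollable modes and unimodular eigenvalues are allowed. To our knowledge these statements are new for the standard equations as well.

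The proof turns the graph condition into a polynomial interpolation problem in which each class of eigenvalues contributes a bounded amount of data. It then uses the finiteness of polynomial ideals up to symmetry, which goes back to Cohen \cite{Co}. This step yields no numerical value for $r$.

Section~\ref{sec2} contains the geometric description of the solutions and the lemmas on interpolation. The local-to-global principle is Theorem~\ref{thm1} in Section~\ref{sec3}. Theorem~\ref{thm2} derives from it a decision procedure in exact arithmetic when the geometric multiplicities are minimal. Section~\ref{sec4} gives two examples, and Section~\ref{sec5} lists what remains open.

\section{Preliminaries}\label{sec2}

We write vectors of $\CC^{2n}$ as pairs $(x,\xi)$ and put $\omega((x,\xi),(x',\xi')):=x^H\xi'-\xi^Hx'$. A subspace is \emph{neutral} if $\omega$ vanishes on it. A neutral subspace has dimension at most $n$, and it is \emph{Lagrangian} if its dimension is $n$. Consider the linear map $\cM$ and the antilinear map $\cN$ given by
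\[
\cM v:=\bb A&0\\-H&I\eb v,\qquad \cN v:=\bb I&G\\0&A^H\eb\overline{v}.
\]
The CDARE is called \emph{regular} if the real-linear map $\cM-t\cN$ is injective for some $t\in\mathbb{R}$.

Let $\cW$ be the largest subspace with $\cM\cW\subseteq\cN\cW$. It is the limit of the decreasing sequence $\mathcal{U}_0=\CC^{2n}$, $\mathcal{U}_{j+1}=\cM^{-1}(\cN\mathcal{U}_j)$, and it equals $\CC^{2n}$ if $A$ is nonsingular. In the regular case, the inclusion $(\cM-t\cN)\cW\subseteq\cN\cW$ shows that $\cN$ is injective on $\cW$. Hence
\[
\cN\Phi v=\cM v,\qquad v\in\cW,
\]
defines an antilinear map $\Phi:\cW\to\cW$. The eigenvalues of the linear map $\Phi^2$ will be called the \emph{eigenvalues of the CDARE}.

A \emph{generalized solution} is a $\Phi$-invariant Lagrangian subspace $L\subseteq\cW$. Its \emph{defect} is
\[
\nu(L):=\dim(L\cap V),\qquad V:=\cW\cap(\{0\}\oplus\CC^n).
\]
For a $\Phi$-invariant subspace $K$, let $\iota(K)$ be the number of unstable eigenvalues of $\Phi^2|_K$.

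We group the nonzero eigenvalues into \emph{classes} $\{\mu,\overline{\mu},1/\mu,1/\overline{\mu}\}$, numbered $1,\dots,k$. Let $\cW_i$ be the sum of the root subspaces of $\Phi^2$ in the $i$th class, and let $\cW_0$ be the root subspace of zero. Since $\Phi$ maps the root subspace of $\mu$ into that of $\overline{\mu}$, every $\cW_i$ is $\Phi$-invariant. A subspace of $\cW_i$ is \emph{admissible} if it is $\Phi$-invariant and neutral and has the largest dimension among such subspaces.

The first lemma adapts the usual correspondence between solutions and deflating subspaces \cite{LR}. Its last part is the only place where the number of inputs enters.

\begin{Lemma}\label{lem1}
A solvable CDARE is regular. For a regular CDARE the following statements hold.
\begin{enumerate}
\item[(i)] The map $X\mapsto L_X:=\{(x,Xx)\,|\,x\in\CC^n\}$ is a bijection from the solutions onto the generalized solutions of defect zero, and $\iota(L_X)=\iota(X)$.
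\item[(ii)] If a generalized solution exists, then the generalized solutions are exactly the sums $\cW_0\oplus L_1\oplus\dots\oplus L_k$ with admissible components $L_i\subseteq\cW_i$.
\item[(iii)] $\dim(V+\Phi^2V)\le\dim V+2\rank G$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $X$ be a solution and $T=T_X$, so that $A^H=T^H(I+\overline{X}G)$ and $X-H=T^H\overline{X}A$. For $v=(x,Xx+\eta)$, the equation $\cM v=t\cN v$ reads
\[
Ax=t\big((I+G\overline{X})\overline{x}+G\overline{\eta}\big),\qquad (X-H)x+\eta=tA^H(\overline{X}\overline{x}+\overline{\eta}).
\]
Subtracting $T^H\overline{X}$ times the first equation from the second gives $\eta=tT^H\overline{\eta}$, whence $\eta=t^2\widehat{T}_X^H\eta$. Choose a real $t\neq0$ such that neither $t^2$ nor $t^{-2}$ is an eigenvalue of $\widehat{T}_X$. Then $\eta=0$ and $Tx=t\overline{x}$, so $\widehat{T}_Xx=t^2x$ and $x=0$. This proves regularity.

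\begin{enumerate}
\item[(i)] The Lagrangian subspaces that meet $\{0\}\oplus\CC^n$ trivially are the graphs $L_X$ of Hermitian matrices. Such a graph is a generalized solution if and only if $\cM L_X\subseteq\cN L_X$, that is,
\begin{equation}\label{graph}
A=(I+G\overline{X})T,\qquad X-H=A^H\overline{X}T
\end{equation}
for some matrix $T$. Every solution satisfies \eqref{graph}. Conversely, assume \eqref{graph} and let $(I+G\overline{X})\overline{y}=0$. Then $A^H\overline{X}\overline{y}=T^H\overline{X}(I+G\overline{X})\overline{y}=0$, so $\cN(y,Xy)=0$, and $y=0$ because $L_X\subseteq\cW$. Thus $X$ is a solution and $T=T_X$. On $L_X$ the map $\Phi$ acts as $x\mapsto\overline{T_Xx}$, so $\Phi^2$ acts as $\widehat{T}_X$.

\item[(ii)] Let $v=(x,\xi)\in\cW$ and $\overline{\Phi v}=(a,b)$, so that $Ax=a+Gb$ and $\xi=Hx+A^Hb$. With the same notation for $v'\in\cW$,
\[
\omega(v,v')=(Ax)^Hb'-b^HAx'=a^Hb'-b^Ha'=\overline{\omega(\Phi v,\Phi v')}.
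\]
Hence $\Phi^2$ preserves $\omega$, and the root subspaces of $\mu$ and $\mu'$ are $\omega$-orthogonal unless $\overline{\mu}\mu'=1$. In particular, the $\cW_i$ are mutually orthogonal and $\cW_0$ is neutral. The sums in (ii) are therefore invariant and neutral, and they have a common dimension $n_0\le n$. A generalized solution $L$ is the direct sum of the invariant neutral subspaces $L\cap\cW_i$. This forces $n_0=n$, and it forces each $L\cap\cW_i$ to have the largest possible dimension.

\item[(iii)] Let $(0,\xi)\in V$ with $G\overline{\xi}=0$, and put $v:=(0,A^H\overline{\xi})$. Then $\cM v=\cN(0,\xi)$. The maximality of $\cW$ gives $v\in V$, and $\Phi v=(0,\xi)$. So $V\cap\Phi V$ has codimension at most $\rank G$ in $V$. Since $\dim\Phi V\le\dim V$, we obtain $\Phi V\subseteq V+Y$ with $\dim Y\le\rank G$. Consequently $\Phi^2V\subseteq V+Y+\Phi Y$. \qedhere
\end{enumerate}
\end{proof}

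Let $L$ be a generalized solution, let $S\subseteq\{1,\dots,k\}$, and let $L_i'\subseteq\cW_i$ be admissible for $i\in S$. We denote by $L[S]$ the generalized solution obtained by replacing $L_i$ with $L_i'$ for all $i\in S$. Its defect will be expressed through the following notion.

An \emph{interpolation scheme of type $(q,d,c)$} consists of integers $\kappa_1,\dots,\kappa_q$ and, for each $i$ in a finite index set, of
\begin{itemize}
\item a monic polynomial $g_i\in\CC[z]$ of degree $d$, where the $g_i$ are pairwise coprime;
\item a $\CC[z]$-module $\Gamma_i$ with $g_i^2\,\CC[z]^q\subseteq\Gamma_i\subseteq\CC[z]^q$;
\item an integer $u_i$ with $|u_i|\le c$.
\end{itemize}
For a set $S$ of indices we put $g_S:=\prod_{i\in S}g_i$ and
\begin{subequations}\label{scheme}
\begin{align}
\cP(S)&:=\big\{p\in\CC[z]^q\,\big|\,p\in\Gamma_i\ \mbox{for } i\in S,\ \ \deg p_a<\kappa_a+d|S|\ \mbox{for } 1\le a\le q\big\},\\
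f(S)&:=\dim\cP(S)+\sum_{i\in S}u_i,
\end{align}
\end{subequations}
with $\deg0=-\infty$. The type restricts neither the number of indices nor the size of the $\kappa_a$. The proof of the next lemma uses Brunovsk\'y chains \cite{B} and reduced polynomial bases \cite{F}.

\begin{Lemma}\label{lem2}
Let $L$ be a generalized solution of a regular CDARE, and suppose that $\dim\cW_i\le d$ for all $i\ge1$. Then there are $q\le2\rank G$, integers $\kappa_1,\dots,\kappa_q$, polynomials $g_1,\dots,g_k$, and a pair $(\Gamma_i,u_i)$ attached to each admissible subspace $L_i'\subseteq\cW_i$, with the following property. For every choice of $L_1',\dots,L_k'$ these data form an interpolation scheme of type $(q,d,d)$, and
\begin{equation}\label{nuf}
\nu(L[S])-\nu(L)=f(S)-f(\emptyset)\qquad\mbox{for all } S\subseteq\{1,\dots,k\}.
\end{equation}
\end{Lemma}

\begin{proof}
Put $M:=\Phi^2$, $V_j:=\{v\,|\,v,Mv,\dots,M^jv\in V\}$ and $U:=\bigcap_jV_j$. The subspace $U$ is $M$-invariant, and $M$ induces injections $V_{j+1}/V_{j+2}\to V_j/V_{j+1}$. By Lemma~\ref{lem1}(iii),
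\[
q:=\dim V_0/V_1=\dim(V+MV)/V\le2\rank G.
\]
Start with a basis of the last nonzero quotient, map it into the preceding quotient, complete it to a basis there, and continue. This produces vectors $b_1,\dots,b_q$ and integers $n_a\ge1$ such that the vectors $M^jb_a$, $0\le j<n_a$, form a basis of $V$ modulo $U$. Define
\[
\pi:\CC[z]^q\to\cW/U,\quad \pi(y):=\sum_{a}y_a(M)b_a+U,\qquad \delta(y):=\max_a(\deg y_a-n_a).
\]
Then $\pi$ maps $\{y\,|\,\delta(y)<0\}$ bijectively onto $V/U$. For an $M$-invariant subspace $K$, let $\Lambda(K):=\pi^{-1}((K+U)/U)$, which is a $\CC[z]$-module. From $V\cap(K+U)=(V\cap K)+U$ we obtain
\begin{equation}\label{split}
\dim(V\cap K)=\dim(U\cap K)+\dim\{y\in\Lambda(K)\,|\,\delta(y)<0\}.
\end{equation}

Since $U=\bigoplus_i(U\cap\cW_i)$, the first term on the right changes by $\sum_{i\in S}u_i$ when $K=L$ is replaced with $K=L[S]$, where $u_i:=\dim(U\cap L_i')-\dim(U\cap L_i)$.

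We turn to the second term. For $i\ge1$, let $g_i$ be a monic multiple of degree $d$ of the characteristic polynomial of $M|_{\cW_i}$ with no new roots, and let $g_0:=z^{\dim\cW_0}$. Put $L_0:=\cW_0$ and
\[
\Lambda_i:=\Lambda\Big(L_i\oplus\bigoplus_{j\ne i}\cW_j\Big),\qquad \Lambda_i':=\Lambda\Big(L_i'\oplus\bigoplus_{j\ne i}\cW_j\Big).
\]
Both modules contain $g_i\CC[z]^q$, and $\Lambda(L[S])=\bigcap_{i\in S}\Lambda_i'\cap\bigcap_{j\notin S}\Lambda_j$.

The module $\Lambda(L)$ is free of rank $q$. Let the columns of $D$ be a basis of it for which $\sum_a\delta(De_a)$ is least, and set $\kappa_a:=-\delta(De_a)$. The leading coefficient vectors of these columns, taken with respect to $\delta$, are linearly independent. Indeed, a linear relation would allow us to lower the largest $\delta(De_a)$ involved in it by a unimodular column operation. Hence
\begin{equation}\label{pred}
\delta(Dp)=\max_a(\deg p_a-\kappa_a),\qquad p\in\CC[z]^q.
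\end{equation}
Let $\Gamma_i:=\{p\in\CC[z]^q\,|\,Dp\in g_i\Lambda_i'\}$. This module contains $g_i^2\CC[z]^q$.

We claim that $g_Sy=Dp$ defines a linear bijection between the vectors $y\in\Lambda(L[S])$ and the vectors $p\in\bigcap_{i\in S}\Gamma_i$. If $y\in\Lambda(L[S])$, then $g_Sy$ lies in every $\Lambda_j$, so $g_Sy=Dp$ for a unique $p\in\CC[z]^q$. Moreover, $Dp\in g_i\Lambda_i'$ for $i\in S$. Conversely, let $p\in\bigcap_{i\in S}\Gamma_i$. Then $Dp$ is divisible by each $g_i$ with $i\in S$, so $y:=Dp/g_S$ is a polynomial vector. We have $g_{S\setminus\{i\}}y\in\Lambda_i'$ for $i\in S$ and $g_Sy\in\Lambda_j$ for $j\notin S$. The multipliers are invertible modulo $g_i$ and $g_j$, respectively, and thus $y\in\Lambda(L[S])$.

By \eqref{pred}, the condition $\delta(y)<0$ is equivalent to $\deg p_a<\kappa_a+d|S|$ for all $a$. So for $K=L[S]$ the second term in \eqref{split} is $\dim\cP(S)$, and \eqref{nuf} follows.
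\end{proof}

The third lemma is a form of Noetherianity up to symmetry \cite{Co,AH,HS}. We need the version for tuples of finite length, which is contained in the work of Nagel and R\"omer \cite{NR}, and we include the standard short argument. It relies on Higman's lemma \cite{Hi} for the alphabet $\mathbb{N}^N$: every infinite sequence of finite words over this alphabet contains a word $(e_1,\dots,e_s)$ and a later word $(e_1',\dots,e_t')$ such that $e_j\le e'_{\tau(j)}$ entrywise for all $j$, with $\tau$ strictly increasing.

\begin{Lemma}\label{lem3}
Fix $N$, and let $Z_s\subseteq(\CC^N)^s$ be an algebraic set for each $s\ge1$. There is an integer $r$ such that, for every $t\geq 1$, each tuple $(\alpha_1,\dots,\alpha_t)\notin Z_t$ has a subtuple $(\alpha_{i_1},\dots,\alpha_{i_s})\notin Z_s$ with $i_1<\dots<i_s$ and $1\le s\le r$.
\end{Lemma}

\begin{proof}
Let $Y_s\subseteq Z_s$ consist of the $s$-tuples all of whose nonempty subtuples lie in the respective sets $Z_j$. If the lemma is false, then for infinitely many $s$ there is a tuple $\alpha^{(s)}\notin Z_s$ whose nonempty proper subtuples lie in the respective sets $Y_j$.

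Order the variables first by their position in the tuple and then by their coordinate in $\CC^N$, and order monomials lexicographically. Since $Z_s$ is algebraic, some polynomial vanishes on $Y_s$ but not at $\alpha^{(s)}$. Let $P_s$ be such a polynomial with the least leading monomial.

A monomial on $(\CC^N)^s$ is a word of length $s$ over $\mathbb{N}^N$. Higman's lemma gives $s<t$ and a strictly increasing $\tau$ such that the leading monomial of
\[
P(\alpha_1,\dots,\alpha_t):=P_s(\alpha_{\tau(1)},\dots,\alpha_{\tau(s)})
\]
divides that of $P_t$. Here we have used that an increasing substitution preserves the order of monomials. The polynomial $P$ vanishes on $Y_t$ and also at $\alpha^{(t)}$. Subtracting a suitable multiple of $P$ from $P_t$ therefore lowers the leading monomial and changes no value on $Y_t\cup\{\alpha^{(t)}\}$. This contradicts the choice of $P_t$.
\end{proof}

Lemma~\ref{lem3} applies to \eqref{scheme} only for fixed $\kappa_1,\dots,\kappa_q$, whereas these integers may be of the order of $n$. The next lemma provides a bound that is uniform in them. Given $\theta\in\{0,1\}$ and integer weights $w_i$ with $|w_i|\le c$, we call $S$ \emph{improving} if
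\begin{equation}\label{impr}
f(S)\le f(\emptyset)-\theta\qquad\mbox{and}\qquad\sum_{i\in S}w_i<0 .
\end{equation}
An improving set is never empty.

\begin{Lemma}\label{lem4}
There is an integer $r_0(q,d,c)$ such that, for every interpolation scheme of type $(q,d,c)$ and all $\theta$ and $w_i$ as above, each improving set contains an improving set with at most $r_0(q,d,c)$ elements.
\end{Lemma}

\begin{proof}
First fix $\theta$ and $\kappa=(\kappa_1,\dots,\kappa_q)$. Let $\mathrm{rem}_i(p)\in\CC^{2dq}$ be the coefficient vector of the remainder of $p$ modulo $g_i^2$. There is a square matrix $C_i$ with $\Gamma_i=\{p\,|\,C_i\,\mathrm{rem}_i(p)=0\}$. Collect the coefficients of $g_i$, the entries of $C_i$ and the \emph{label} $(u_i,w_i)$ into a point $\alpha_i\in\CC^N$, where $N$ depends only on $q$ and $d$. For $|S|=s$, the space $\cP(S)$ is the kernel of
\begin{equation}\label{matrix}
p\mapsto\big(C_i\,\mathrm{rem}_i(p)\big)_{i\in S}\qquad\mbox{on}\qquad\{p\,|\,\deg p_a<\kappa_a+ds\ \mbox{for all } a\}.
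\end{equation}
Because $g_i$ is monic, the entries in the $i$th block row of the matrix of \eqref{matrix} are polynomials in $\alpha_i$. Through this matrix, condition \eqref{impr} makes sense for every $s$-tuple of points whose labels are integers of modulus at most $c$. Let $Z_s$ be the set of such tuples that violate \eqref{impr}. For each of the finitely many patterns of labels, violation is either automatic or equivalent to an upper bound on the rank of \eqref{matrix}. Hence $Z_s$ is algebraic, and Lemma~\ref{lem3} gives a bound that is valid for this $\kappa$ and $\theta$.

We now use induction on $q$, for all $c$ simultaneously. The case $q=0$ has just been settled. Let $q\ge1$ and $r':=r_0(q-1,d,c+d)$. Only finitely many $\kappa$ satisfy $|\kappa_a|<dr'$ for all $a$, and the first paragraph covers them. We may therefore assume that $|\kappa_q|\ge dr'$. We shall construct a scheme of type $(q-1,d,c+d)$ on the same index set, with function $f'$, and a constant $\beta$ such that
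\begin{equation}\label{minorant}
f(S)\ge f'(S)+\beta\quad\mbox{for all } S,\qquad\mbox{with equality if } |S|\le r'.
\end{equation}
This suffices. By \eqref{minorant}, a set that is improving for $f$ is improving for $f'$. It thus contains a set of at most $r'$ elements that is improving for $f'$, and the latter is improving for $f$.

The new scheme keeps the $g_i$ and $\kappa_1,\dots,\kappa_{q-1}$. We mark its other data by primes and write $p=(p',p_q)$.

\emph{Case $\kappa_q\le-dr'$.} Take $\Gamma_i':=\{p'\,|\,(p',0)\in\Gamma_i\}$, $u_i':=u_i$ and $\beta:=0$. Then $\cP'(S)\oplus\{0\}\subseteq\cP(S)$. If $|S|\le r'$, the degree bound forces $p_q=0$, and the two spaces coincide.

\emph{Case $\kappa_q\ge dr'$.} Let $\Gamma_i'$ be the projection of $\Gamma_i$ onto the first $q-1$ coordinates. The ideal $\{p_q\,|\,(0,p_q)\in\Gamma_i\}$ is generated by a divisor $\gamma_i$ of $g_i^2$. For $p'\in\Gamma_i'$, the polynomials $p_q$ with $(p',p_q)\in\Gamma_i$ form a residue class $\psi_i(p')$ modulo $\gamma_i$, and $\psi_i$ is linear. So $\cP(S)$ is the kernel of the map
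\[
\cP'(S)\oplus\{p_q\,|\,\deg p_q<\kappa_q+d|S|\}\to\bigoplus_{i\in S}\CC[z]/(\gamma_i),\qquad(p',p_q)\mapsto\big(p_q-\psi_i(p')\big)_{i\in S}.
\]
It follows that
\[
\dim\cP(S)\ge\dim\cP'(S)+\kappa_q+\sum_{i\in S}(d-\deg\gamma_i),
\]
with equality if the map is onto. If $|S|\le r'$, then $\kappa_q+d|S|\ge2d|S|\ge\sum_{i\in S}\deg\gamma_i$, and the map is onto by the Chinese remainder theorem. Thus \eqref{minorant} holds with $\beta:=\kappa_q$ and $u_i':=u_i+d-\deg\gamma_i$, and $|u_i'|\le c+d$.
\end{proof}

\section{The solvability of the CDARE}\label{sec3}

For positive integers $m$ and $\ell$, we consider regular CDAREs of any order $n$ that satisfy
\begin{equation}\label{ma}
\rank G\le m\quad\mbox{and}\quad\mbox{every nonzero eigenvalue of $\Phi^2$ has algebraic multiplicity at most $\ell$.}
\end{equation}
Regularity costs nothing, since it is necessary for solvability. Two generalized solutions are called \emph{$r$-neighbors} if they differ in at most $r$ components, and solutions are identified with their graphs. Our main result is as follows.

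\begin{Theorem}\label{thm1}
For all $m$ and $\ell$ there is an integer $r=r(m,\ell)$ such that the following statements hold for every regular CDARE \eqref{cdare} satisfying \eqref{ma}.
\begin{enumerate}
\item[(i)] If a generalized solution $L$ has no $r$-neighbor of smaller defect, then it has the least defect among all generalized solutions. For any such $L$, the CDARE is solvable if and only if $\nu(L)=0$.
\item[(ii)] If the CDARE is solvable and $L$ is any generalized solution, then some solution $X$ differs from $L$ in at most $r\,\nu(L)$ components. In particular, $\iota(X)\le\iota(L)+4\ell r\,\nu(L)$.
\item[(iii)] If $X$ is a solution and $\iota(X)\le\iota(X')$ for every solution $X'$ that is an $r$-neighbor of $X$, then $\iota(X)\le\iota(X')$ for every solution $X'$.
\item[(iv)] Any two solutions $X$ and $X'$ are joined by solutions $X=X_0,X_1,\dots,X_t=X'$ such that consecutive ones are $r$-neighbors,
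\[
\rank(X_j-X_{j-1})\le4\ell r\qquad\mbox{and}\qquad\sum_{j=1}^t\rank(X_j-X_{j-1})=\rank(X'-X).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
By \eqref{ma}, $\dim\cW_i\le d:=4\ell$ for $i\ge1$. Put $r:=\max_{0\le q\le2m}r_0(q,d,d)$. For two generalized solutions $L$ and $L'$, let $S_*:=\{i\,|\,L_i\neq L_i'\}$. By Lemma~\ref{lem1}(ii), every $L[S]$ is a generalized solution, and $L[S_*]=L'$. Lemmas~\ref{lem2} and \ref{lem4} show that if the inequalities
\begin{equation}\label{step}
\nu(L[S])\le\nu(L)-\theta,\qquad\sum_{i\in S}w_i<0
\end{equation}
hold for $S=S_*$, where $\theta\in\{0,1\}$ and the $w_i$ are integers with $|w_i|\le d$, then they hold for some $S\subseteq S_*$ with $1\le|S|\le r$.
\begin{enumerate}
\item[(i)] If $\nu(L')<\nu(L)$, then \eqref{step} with $\theta=1$ and $w_i=-1$ yields an $r$-neighbor of $L$ of smaller defect. This proves the first assertion, and the second follows from Lemma~\ref{lem1}(i).

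\item[(ii)] The least defect is zero. By (i), it is reached from $L$ in at most $\nu(L)$ moves to an $r$-neighbor. Changing one component changes $\iota$ by at most $d$.

\item[(iii)] Suppose that $\iota(X')<\iota(X)$ for some solution $X'$. Take $L=L_X$, $L'=L_{X'}$, $\theta=0$ and $w_i=\iota(L_i')-\iota(L_i)$. Then \eqref{step} yields an $r$-neighbor of $L_X$ with defect zero and smaller $\iota$, contrary to the assumption.

\item[(iv)] Let $X\ne X'$, and take $L=L_X$, $L'=L_{X'}$, $\theta=0$ and $w_i=-1$. Then \eqref{step} yields a nonempty $S_1\subseteq S_*$ with $|S_1|\le r$ such that $L[S_1]$ is the graph of a solution $X_1$. Repeating the argument with $X_1$ in place of $X$, we obtain solutions $X_j$ and a partition of $S_*$ into sets $S_1,\dots,S_t$ of at most $r$ elements. Since
\[
\rank(X_j-X_{j-1})=\dim L_{X_{j-1}}/(L_{X_{j-1}}\cap L_{X_j})=\sum_{i\in S_j}\dim L_i/(L_i\cap L_i'),
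\]
and the same formula holds for $X'-X$ with $S_*$, both assertions on the ranks follow. \qedhere
\end{enumerate}
\end{proof}

Statement (ii) can be compared with the theorem of \cite{FC}. Let $A$ be nonsingular, and suppose that no eigenvalue is unimodular. The stable and unstable subspaces of $\Phi^2$ are then neutral and complementary, so the stable one, $L_-$, is a generalized solution with $\iota(L_-)=0$. It need not be a graph. Still, under \eqref{ma}, if there is any solution, then there is one with at most $4\ell r\,\nu(L_-)$ unstable closed-loop eigenvalues, however large $n$ is.

When the admissible subspaces are finite in number, Theorem~\ref{thm1} decides solvability after $O(n^{r+1})$ rank tests. The next theorem removes $r$ from the exponent, using the idea of representative families from parameterized algorithms; see \cite{Ma}. An \emph{operation} means an exact arithmetic operation, a conjugation or a comparison.

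\begin{Theorem}\label{thm2}
There is an absolute constant $c_0$ with the following property. For all $m$ and $\ell$ there is an algorithm that uses at most $C(m,\ell)\,n^{c_0}$ operations, decides solvability, and returns a solution with the least value of $\iota$ if a solution exists. Its input consists of the coefficients and the eigenvalues of a regular CDARE that satisfies \eqref{ma} and whose nonzero eigenvalues have geometric multiplicity one, or two if they are negative.
\end{Theorem}

\begin{proof}
We first show that every $\Phi$-invariant subspace of $\cW_i$, $i\geq 1$, is the kernel of a real polynomial in $\Phi^2$. For eigenvalues of geometric multiplicity one, this follows from the Jordan form and the fact that $\Phi$ interchanges the root subspaces of $\mu$ and $\overline{\mu}$. Let $\mu<0$, put $E:=\Phi^2-\mu I$, and let $K\ne\{0\}$ be an invariant subspace of the root subspace of $\mu$. The nonzero invariant subspace $K\cap\Ker E$ is not a line, because $\Phi v=\lambda v$ would give $\mu=|\lambda|^2$. Hence $\Ker E\subseteq K$, so $K$ is the preimage of $EK$ under $E$. By induction on the dimension, $K=\Ker E^j$ for some $j$.

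Thus each $\cW_i$ has at most $(\ell+1)^2$ invariant subspaces, and we can list the admissible ones. We call them the \emph{options with index $i$}. By Lemma~\ref{lem1}(ii), we either find that there is no generalized solution or obtain one, $L$. We now replace $L$ with some $L[S]$ satisfying \eqref{step} and $|S|\le r$, for as long as this is possible, using $\theta=1$ and $w_i=-1$. If the final defect is positive, there is no solution. Otherwise we continue with $\theta=0$ and $w_i=\iota(L_i')-\iota(L_i)$. There are at most $2n$ replacements, and Theorem~\ref{thm1}(i) and (iii) show that the answer is correct.

It remains to find one replacement. The data of Lemma~\ref{lem2} are obtained by linear algebra in dimension $O(mn)$ and by column reduction of a polynomial matrix of degree $O(n)$. This takes a number of operations bounded by a fixed power of $n$, times a constant depending on $m$ and $\ell$. Each option $o$ then has a point $\alpha_o\in\CC^N$ and a label, as in the proof of Lemma~\ref{lem4}.

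Consider $s\le r$ options with distinct indices. In \eqref{matrix} we may delete the columns belonging to powers $z^j$ with $j\ge2ds$ without changing the rank, since $p$ can be reduced modulo $g_S^2$. Every minor of the remaining matrix has degree at most $e$ in each $\alpha_o$, where $e$ depends only on $m$ and $\ell$. It is therefore linear in each of the vectors $\varphi(o)\in\CC^{N'}$, where $\varphi(o)$ lists the monomials in $\alpha_o$ of degree at most $e$. For prescribed labels of negative total weight, \eqref{step} says that the rank is at least a prescribed number, which is witnessed by one nonzero minor. Here the minor of order zero is $1$.

For each label, perform $r$ rounds of the following selection. Among the remaining options with this label, choose some whose vectors $\varphi(o)$ form a basis of the span of all the remaining ones. Then discard, for this label, all options that share an index with a chosen option. Let $\mathcal{I}$ be the set of indices of all chosen options. Then $|\mathcal{I}|\le(2d+1)^2rN'$.

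Suppose that $s\le r$ options satisfy \eqref{step} and that one of them, $o$, has its index outside $\mathcal{I}$. Then $o$ was present in all $r$ rounds for its label. These rounds chose disjoint sets of indices, so one of them avoided the indices of the other $s-1$ options. The vector $\varphi(o)$ is a linear combination of the vectors chosen in that round. By linearity, $o$ can be replaced with one of the options chosen there so that the witnessing minor stays nonzero. The labels are unchanged, and hence \eqref{step} still holds. After at most $s$ such exchanges, all indices lie in $\mathcal{I}$. It is therefore enough to test the sets $S\subseteq\mathcal{I}$, and the number of these tests depends only on $m$ and $\ell$.
\end{proof}

\begin{Remark}\em
The proof of Theorem~\ref{thm1} uses the equation only through Lemma~\ref{lem1}, so the theorem also holds for the standard equations. For the discrete-time equation, delete the bars in \eqref{cdare} and in $\cN$. Then $\Phi$ is linear and takes the place of $\Phi^2$. For $A^HX+XA-XGX+H=0$, use the Hamiltonian matrix $\bb A&-G\\-H&-A^H\eb$ and the classes $\{\pm\mu,\pm\overline{\mu}\}$. In this case the bound $\ell$ is imposed on all eigenvalues, and unstable means having positive real part. For real symmetric solutions of real equations, admit only subspaces that are closed under conjugation.
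\end{Remark}

\section{Two examples for the CDARE}\label{sec4}

Both examples are specified by a real symplectic matrix $\Sigma$ and a Lagrangian subspace $V_*$ with a real basis. We first explain how such a pair determines a CDARE.

If $\bb Y_1\\Y_2\eb$ is a real basis of a Lagrangian subspace, then $(Y_2-\mathrm{i}Y_1)^H(Y_2-\mathrm{i}Y_1)=Y_1^TY_1+Y_2^TY_2>0$. So $\det(Y_2-\tau Y_1)$ has at most $n$ zeros $\tau$. Consequently, for some $\tau\in\{0,1,\dots,2n\}$, the subspace $V':=\{(x,\tau x)\}$ is transversal to both $V_*$ and $\Sigma V_*$. Dual real bases of $V'$ and $V_*$ together form a symplectic basis. In this basis $V_*=\{0\}\oplus\CC^n$, and the block $\Sigma_{22}$ is nonsingular. Set
\[
A:=\Sigma_{22}^{-T},\qquad G:=-\Sigma_{12}\Sigma_{22}^{-1},\qquad H:=-\Sigma_{22}^{-1}\Sigma_{21}.
\]
As $\Sigma$ is symplectic, $G$ and $H$ are symmetric, and the resulting CDARE has $\Phi v=\Sigma\overline{v}$, $V=V_*$ and $\rank G=\dim(V_*+\Sigma V_*)-n$. For rational data the construction takes polynomial time in the bit model.

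In both examples the eigenvalues of $\Sigma^2$ are simple, nonreal and not unimodular. Thus $\ell=1$, and each $\cW_i$ is the sum of two real invariant planes of $\Sigma$, which are its only admissible subspaces.

\begin{example}\label{ex1}\em
Let $n=2k$, and let $T$ be a real $n\times n$ matrix such that the eigenvalues of $T^2$ are simple, nonreal and of modulus less than one. Let $b$ be a real cyclic vector of $T$, let $0<j<n$, and put
\[
\mathcal{Z}:=\mathrm{span}\{b,Tb,\dots,T^{j-1}b\},\qquad\Sigma:=T\oplus T^{-T},\qquad V_*:=\mathcal{Z}\oplus\mathcal{Z}^\perp .
\]
Then $\rank G=2$. The $2^k$ generalized solutions are the subspaces $E\oplus E^\perp$, where $E$ is a sum of real invariant planes of $T$. A vector $p(T)b$ lies in $E$ exactly when $p$ is divisible by the characteristic polynomial of $T$ on $\CC^n/E$. Hence $\dim(\mathcal{Z}\cap E)=\max\{0,j+\dim E-n\}$, and
\[
\nu(E\oplus E^\perp)=|n-j-\dim E|.
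\]
\begin{itemize}
\item[(i)] If $j$ is odd, there is no solution, although there are only two inputs and all eigenvalues are simple.
\item[(ii)] If $j$ is even, there are $\binom{k}{j/2}$ solutions, and no two of them are $1$-neighbors. Each has $\iota(X)=j=\nu(L_-)$. So the linear dependence on the defect in Theorem~\ref{thm1}(ii) is of the right order.
\end{itemize}
\end{example}

\begin{example}\label{ex2}\em
This example shows that the bound on $\rank G$ cannot be omitted. Take a directed graph on the vertices $1,\dots,k$ in which two arcs $(i,1)$ and $(i,2)$ leave each vertex $i$. Loops and parallel arcs are allowed. Fix two vertices $s$ and $t$, and index the coordinates of $\CC^n$, $n=2k$, by the arcs. Let $\mathrm{out}_i(x)$ and $\mathrm{in}_i(x)$ be the sums of $x$ over the arcs that leave and enter $i$. Define a real $(k-1)\times n$ matrix $\Theta$, a real symmetric matrix $Q$ and a Lagrangian subspace $V_*$ by
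\begin{gather*}
(\Theta x)_i:=\mathrm{out}_i(x)-\tfrac12\mathrm{in}_i(x)\quad(i\neq1),\qquad x^TQx:=\mathrm{out}_s(x)\,\mathrm{out}_t(x),\\
V_*:=\{(x,\,Qx+\Theta^Ty)\,|\,\Theta x=0,\ y\in\CC^{k-1}\}.
\end{gather*}
Let $E_i$ be the plane of the coordinates $x_{(i,1)},\xi_{(i,2)}$, and let $F_i$ be the plane of $x_{(i,2)},\xi_{(i,1)}$. Let $\Pi$ interchange the two arcs leaving each vertex, and let $\Delta$ act as $i+1$ on $E_i$ and as $(i+1)^{-1}$ on $F_i$. The matrix
\[
\Sigma:=\frac15\,\Delta\bb3I&4\Pi\\-4\Pi&3I\eb
\]
is symplectic and preserves each $E_i$ and $F_i$. The eigenvalues of $\Sigma^2$ are $(i+1)^{\pm2}(-7\pm24\mathrm{i})/25$.

A generalized solution $L_\sigma$ is thus given by a selection $\sigma$ of one outgoing arc at each vertex. It consists of the pairs $(x,\xi)$ such that $x$ is supported on $\sigma$ and $\xi$ vanishes on $\sigma$. Let $P_\sigma$ send $e_i$ to the unit vector of the head of the arc selected at $i$. The columns of $\Theta$ indexed by $\sigma$ form the matrix $\Theta_\sigma$ that is obtained from $I-\frac12P_\sigma$ by deleting the first row. So $\Theta_\sigma$ has full row rank, and its kernel is spanned by
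\[
h:=\sum_{j\ge0}2^{-j}P_\sigma^je_1 .
\]
Here $h_i>0$ if the walk from vertex $1$ along $\sigma$ visits $i$, and $h_i=0$ otherwise. Let $Q_\sigma$ be the principal submatrix of $Q$ indexed by $\sigma$. The vectors of $L_\sigma\cap V_*$ correspond to the pairs $(\lambda,y)$ with $\lambda Q_\sigma h+\Theta_\sigma^Ty=0$. Since $\Theta_\sigma^T$ is injective with range $h^\perp$, a nonzero pair exists if and only if $h^TQ_\sigma h=h_sh_t$ vanishes. Therefore $\nu(L_\sigma)=0$ if the walk visits both $s$ and $t$, and $\nu(L_\sigma)=1$ otherwise.
\begin{itemize}
\item[(i)] Give each vertex $i<k$ a loop and an arc to $i+1$, give $k$ two loops, and take $s=1$ and $t=k$. Solutions exist, but each differs from a selection consisting of loops in at least $k-1$ components. Since $\rank G\le2k$, the radius in Theorem~\ref{thm1} must satisfy $r(2k,1)\ge k-1$.
\item[(ii)] Given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \cite{FHW}. Delete the arcs leaving $t_1$ and $t_2$, and add an arc from $t_1$ to $s_2$. Make all out-degrees equal to two by adding loops and by replacing larger sets of outgoing arcs with binary trees. Take $s_1$ as vertex $1$, and let $s=t_1$ and $t=t_2$. Some selection visits both $s$ and $t$ exactly when a simple path from $s_1$ contains both, that is, when the two disjoint paths exist. Hence, with $m$ unrestricted, the solvability of \eqref{cdare} is NP-hard even for rational data with simple and explicitly given eigenvalues.
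\end{itemize}
\end{example}

\section{Concluding remarks}\label{sec5}

We have shown that a bound on the number of inputs and on the multiplicities of the nonzero eigenvalues makes the solvability of the CDARE \eqref{cdare} a local question, with no assumption of definiteness or stabilizability. Under these bounds, changes at a bounded number of eigenvalues suffice to find a solution, to reach a most stable solution, and to pass from any solution to any other. Example~\ref{ex2} shows that the descent to a solution has no bounded radius when the number of inputs is unrestricted.

The proof shows that $r(m,\ell)$ is finite, but it gives no upper bound for it. For a solvable equation as in Theorem~\ref{thm2}, a solution can be found without knowing $r$, by trying the sets $S$ in order of size. To certify that there is no solution, one needs its value. An explicit bound is therefore the main problem left open. We also do not know whether solvability can be decided in polynomial time for fixed $m$ and unbounded multiplicities, or when only the number of negative eigenvalues of $R_X$ is bounded.

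\end{document}
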